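\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\V{\mathcal{V}}
\def\X{\mathcal{X}}
\def\cone{\mathcal{C}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Ind{\mathbb{I}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{Structure learning for CTBNs via penalized likelihood:\\
a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a continuous time Bayesian network (CTBN) can be estimated from a single
trajectory by the Lasso-penalized likelihood. Shpak, Miasojedow and Rejchel bounded the
$l_\infty$-error of this estimator and deduced that thresholding it recovers the graph with
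high probability. We give a short, self-contained proof of their theorem, under the same
assumptions and with a smaller constant. It needs no martingale theory, no external
concentration inequality and no localization of the estimator. Small changes in the proof
also weaken the assumptions on the observation time and on the penalty.
\end{abstract}

\section{Introduction}

Continuous time Bayesian networks (CTBNs), due to \citet{Nod02}, describe systems whose
components jump at random times. A directed graph specifies which components affect the
jump intensities of which others, and structure learning is the task of finding this graph
from data. Score-based methods are given in \citet{Nod03} and \citet{Linzner19}, and a
constraint-based one in \citet{Bregoli20}.

\citet{SMR20} estimate the graph by the Lasso in a log-linear model for the intensities.
Their main theorem is a nonasymptotic bound on the estimation error. It is presented again
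in \citet[Chapter 5]{Shpak22}, where it is also derived from a bound on the gradient and a
bound on the cone invertibility factor.\footnote{See also the journal article \citet{CMRS24},
whose text we have not consulted. Our detailed comparisons refer to \citet{SMR20}.}
The original proof has three parts. The gradient of the likelihood is controlled by
constructing a martingale, passing to its stochastic exponential, and bounding the number of
jumps separately. The Hessian is controlled through occupation times, using an inequality of
\citet{Lezaud98} that rests on perturbation theory of operators. Finally, the argument of
\citet[Theorem 3.1]{Huang13} localizes the estimator near the true parameter, where Hessians
can be compared. The details of this last part are left to the references.

In this paper we replace each part by a direct calculation of a few lines.
\begin{itemize}
\item The gradient bound follows from the fact that the likelihood integrates to one, also
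after one coordinate of the parameter is shifted.
\item Only the time spent in a \emph{single} state $x$ has to be bounded, and only from below.
For this we write a variance as a sum over pairs of states and keep the pairs containing $x$.
\item The inequality $u(e^u-1)\geq u^2/(1+|u|)$ holds for all real $u$. Applied term by term
in the optimality conditions, it bounds the error without any prior knowledge that the error
is small. The Hessian and its random cone invertibility factor never appear.
\end{itemize}

The tools behind these calculations are not ours. Likelihood ratios are the classical source
of exponential bounds for counting processes \citep{Bremaud81}. Bounding a Feynman--Kac
semigroup in $L^2$ by its quadratic form is the method of \citet{Wu00}. Bernstein-type
inequalities for general observables are derived by this and related methods in
\citet{GGW10}, \citet{Carrero22} and \citet{HuangLi24}, so in Lemma~\ref{lem:time} we claim
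only the shortcut, not the order of the bound. The scalar inequality above is the exponential
case of a self-concordance bound of \citet[Lemma 9]{Faury20}; see also
\citet[Lemma 7]{Abeille21} and, earlier, \citet{Bach10}. The basic Lasso inequality
\eqref{upper} and its use with the cone invertibility factor follow \citet{YeZhang10} and
\citet{Huang13}. The idea of keeping only configurations that vanish outside a node and its
parents belongs to \citet{SMR20}. Our contribution is the resulting short proof, together
with the weaker assumptions in Proposition~\ref{prop:weaker}.

Section~\ref{sec:CTBN} describes the model. Section~\ref{sec:structure} defines the estimator
and states the results, and Section~\ref{sec:discussion} comments on the argument. Complete
proofs are in the appendix.

\section{Continuous time Bayesian networks}\label{sec:CTBN}

Let $\V$ be a set of $d\geq2$ nodes and let $\X=\{0,1\}^{\V}$. A binary CTBN is a Markov jump
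process $X$ on $\X$ in which every jump changes one coordinate. If the node $w$ is in the state
$s$ and the other nodes are in the configuration $c$, then $w$ jumps to $s'=1-s$ with intensity
$Q_w(c;s,s')$. The parents of $w$ are the nodes on which these intensities depend. We write $Q$
for the intensity matrix of the whole process and $\nu$ for its initial distribution. The
process is observed on $[0,T]$.

It is convenient to label the possible jumps by one index $i=(x,w)\in I=\X\times\V$, which
means that the node $w$ is flipped from the configuration $x$. For such $i$ we put $x_i=x$. We
denote the intensity of this jump by $q_i$ and the number of its occurrences in $[0,T]$ by
$n_i$. Let $t(x)$ be the time spent in $x$ during $[0,T]$, and let $t_i=t(x_i)$. Since holding
times are exponential, a trajectory has the density
\begin{equation}\label{density}
\nu(X(0))\prod_{i\in I}q_i^{\,n_i}\exp(-q_it_i)
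\end{equation}
\citep[see][]{Nod03}. The reference measure is the counting measure for the sequence of visited
states and the Lebesgue measure for the jump times. It does not depend on the intensities.

\section{Structure learning for CTBNs}\label{sec:structure}

The model of \citet{SMR20} is
\[
\log Q_w(c;s,s')=\beta_{s,s'}^{w\top}Z_w(c),
\]
where $Z_w(c)=c\in\{0,1\}^{d-1}$ is the vector of dummy variables of the nodes other than $w$.
As in their theorem, intercepts are left out. The blocks $\beta^w_{s,s'}$ form a vector
$\beta\in\mathbb{R}^p$ with $p=2d(d-1)$. For $i=(x,w)$, let $s=x_w$ and let $c$ be the rest of
$x$. Define $z_i\in\{0,1\}^p$ to be $Z_w(c)$ in the block $(w,s,s')$ and zero elsewhere, so that
$q_i=\exp(\beta^\top z_i)$. The normalized negative log-likelihood and the Lasso estimator are
\begin{equation}\label{lasso}
\ell(\theta)=\frac1T\sum_{i\in I}\left[t_i\,e^{\theta^\top z_i}-n_i\,\theta^\top z_i\right],
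\qquad
\hat\beta\in\argmin_{\theta\in\mathbb{R}^p}\left\{\ell(\theta)+\lambda|\theta|_1\right\},
\end{equation}
where $\lambda>0$. Almost surely $t_i>0$ whenever $n_i>0$. Hence $\ell$ is bounded from below
and a minimizer exists. Our results hold simultaneously for all minimizers.

\subsection{Notations}

Let $S$ be the support of $\beta$. It is assumed nonempty, as is implicit in \eqref{condL}
below, and $\beta_{\min}=\min_{j\in S}|\beta_j|$. The vector $\theta_S$ agrees with $\theta$ on
$S$ and vanishes elsewhere. The set $S_w$ of parents of $w$ consists of the nodes whose
coefficient in $\beta^w_{0,1}$ or $\beta^w_{1,0}$ is nonzero. We put
\[
m=\max_{w\in\V}|S_w|,\qquad \Delta=\max_{i\in I}q_i,\qquad
I_0=\left\{(x,w)\in I:\ x\text{ vanishes outside }S_w\cup\{w\}\right\}.
\]
Note that $m\leq|S|$ and $|I_0|\leq d\,2^{m+1}$. In \citet{SMR20} the configurations occurring
in $I_0$ are written as $(s,c_{S_w},0)$. For $\xi>1$, their cone and their deterministic cone
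invertibility factor are
\begin{equation}\label{cif}
\cone(\xi,S)=\left\{\theta:|\theta_{S^c}|_1\leq\xi|\theta_S|_1\right\},\qquad
F(\xi)=\inf_{0\neq\theta\in\cone(\xi,S)}
\frac{\sum_{i\in I_0}q_i\,(\theta^\top z_i)^2}{|\theta_S|_1\,|\theta|_\infty}.
\end{equation}

All $q_i$ are positive, so the process is irreducible and has a stationary distribution
$\pi>0$. Let
\[
\zeta=\frac12\min_{i\in I_0}\pi(x_i),\qquad
\|\nu\|_2^2=\sum_{x\in\X}\frac{\nu^2(x)}{\pi^2(x)}.
\]
We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and the norm
of $L^2(\pi)$, and $Q^*$ for the adjoint of $Q$ in this space. The self-adjoint operator
$-(Q+Q^*)/2$ is nonnegative and its kernel consists of the constants. Its smallest positive
eigenvalue $\rho_1$ therefore satisfies
\begin{equation}\label{gap}
-\langle f,Qf\rangle_\pi\geq\rho_1\Var_\pi(f)\qquad\text{for all }f\colon\X\to\mathbb{R}.
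\end{equation}
Reversibility is not assumed.

\subsection{Main results}

The first statement is the main theorem of \citet[Section 3.2]{SMR20}. The assumptions are
unchanged, and their factor $e$ in the conclusion is lowered to $e/(e-1)$.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and $\xi>1$, and put
\[
K=2(2+e^2)d(d-1),\qquad B=(m+1)\log2+\log\left(d\|\nu\|_2/\varepsilon\right).
\]
Assume that $F(\xi)>0$, $T\Delta\geq2$,
\begin{equation}\label{condT}
T>\frac{36B}{(2\zeta)^2\rho_1}
\end{equation}
and
\begin{equation}\label{condL}
2\,\frac{\xi+1}{\xi-1}\log(K/\varepsilon)\sqrt{\frac{\Delta}{T}}
\leq\lambda\leq\frac{2\zeta F(\xi)}{e(\xi+1)|S|}.
\end{equation}
Then, with probability at least $1-2\varepsilon$,
\begin{equation}\label{bound}
|\hat\beta-\beta|_\infty\leq R:=\frac{e}{e-1}\cdot\frac{2\xi\lambda}{(\xi+1)\zeta F(\xi)}.
\end{equation}
\end{theorem}

Recovery of the graph follows as in \citet{SMR20}.

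\begin{corollary}\label{cor:support}
Under the assumptions of Theorem~\ref{thm:main}, let $R\leq\delta<\beta_{\min}/2$ and
$\hat S=\{j:|\hat\beta_j|>\delta\}$. Then $\Pr(\hat S=S)\geq1-2\varepsilon$.
\end{corollary}

The proof of Theorem~\ref{thm:main} does not exhaust its assumptions. The next result, which is
not needed for the theorem, records what the same argument gives.

\begin{proposition}\label{prop:weaker}
Theorem~\ref{thm:main} and Corollary~\ref{cor:support} remain true if the assumptions
$T\Delta\geq2$, \eqref{condT} and \eqref{condL} are replaced by
\[
T\geq\frac{6B}{\zeta\rho_1}
\qquad\text{and}\qquad
2\,\frac{\xi+1}{\xi-1}\sqrt{\frac{\Delta\log(K/\varepsilon)}{T}}
\leq\lambda\leq\frac{2\zeta F(\xi)}{e(\xi+1)m}.
\]
\end{proposition}

Thus $\zeta^2$ becomes $\zeta$, the size of the support becomes the largest number of parents,
and $\log(K/\varepsilon)$ becomes its square root. \citet{SMR20} remark that the last change is
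possible at the price of further assumptions on $T$. The proposition shows that none are needed.

\section{Discussion}\label{sec:discussion}

Apart from elementary inequalities, the proof uses four textbook facts: the density
\eqref{density}, the variational bound \eqref{gap}, Kolmogorov's backward equation for a finite
chain, and the optimality conditions for \eqref{lasso}.

Two steps of the original argument disappear altogether. The first is the tail bound for the
number of jumps. It was needed because the correction term in the stochastic exponential used
there is proportional to that number. In the likelihood ratio, the correction is proportional to
the integrated intensity, which never exceeds $T\Delta$. The second is localization. With
$r=|\hat\beta-\beta|_1$, a comparison of Hessians leads to an upper bound on $re^{-r}$. Large
values of $r$ satisfy such a bound too, and have to be excluded by an argument along the segment
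from $\beta$ to $\hat\beta$. We obtain an upper bound on the increasing function $r/(1+r)$
instead.

The proof of Theorem~\ref{thm:main} uses only that the functions $Z_w$ are binary and that
$2ep\leq K^2$. It therefore also covers other binary encodings of the parents' states, as well as
the model in which intercepts are kept as penalized coordinates of $\beta$, where $p=2d^2$. Like
the original theorem, our results depend on $\zeta$ and $\rho_1$, which may be exponentially small
in $d$.

\appendix

\section{Auxiliary results}

\begin{lemma}\label{lem:gradient}
For all $\gamma>0$ and $a\in(0,1]$,
\[
\Pr\left(|\nabla\ell(\beta)|_\infty>\gamma\right)\leq2p\exp\left(T\Delta a^2-T\gamma a\right).
\]
\end{lemma}

\begin{proof}
Fix a coordinate $j$ and put $N=\sum_in_iz_{ij}$ and $A=\sum_it_iq_iz_{ij}$, so that
$T\partial_j\ell(\beta)=A-N$. The indices $i$ with $z_{ij}=1$ all refer to one node. Hence their
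configurations $x_i$ are distinct, and $A\leq T\Delta$.

Let $\theta$ be $\beta$ with $b=\pm a$ added to its $j$-th coordinate. By \eqref{density}, the
likelihood ratio of $\theta$ to $\beta$ is $\exp\{bN-(e^b-1)A\}$. It has mean one, and
$e^b-1\leq b+b^2$ for $|b|\leq1$, so
\[
1=\Ex\exp\left\{bN-(e^b-1)A\right\}\geq e^{-T\Delta a^2}\,\Ex\,e^{b(N-A)}.
\]
Apply Markov's inequality and sum over the two signs and the $p$ coordinates.
\end{proof}

\begin{lemma}\label{lem:time}
For every $x\in\X$,
\[
\Pr\left(t(x)\leq T\pi(x)/2\right)\leq\|\nu\|_2\exp\left(-\rho_1\pi(x)T/12\right).
\]
\end{lemma}

\begin{proof}
Kill the process at rate $\rho_1/3$ while it is in $x$, and let $f_\tau(y)$ be the probability of
surviving until time $\tau$ when starting from $y$. Then $f_0=1$ and
$f_T(y)=\Ex[e^{-\rho_1t(x)/3}\mid X(0)=y]$, and the backward equation reads
$\partial_\tau f_\tau=Qf_\tau-(\rho_1/3)\Ind_{\{x\}}f_\tau$. Write $f=f_\tau$. Keeping only the
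pairs that contain $x$, we get
\[
\Var_\pi(f)=\frac12\sum_{y,y'}\pi(y)\pi(y')\left(f(y)-f(y')\right)^2
\geq\pi(x)\sum_y\pi(y)\left(f(y)-f(x)\right)^2.
\]
Together with \eqref{gap}, this gives
\begin{align*}
\frac12\,\partial_\tau\|f\|_\pi^2
&=\langle f,Qf\rangle_\pi-\frac{\rho_1}{3}\,\pi(x)f(x)^2\\
&\leq-\rho_1\pi(x)\sum_y\pi(y)\left[\left(f(y)-f(x)\right)^2+\frac{f(x)^2}{3}\right]
\leq-\frac{\rho_1\pi(x)}{4}\,\|f\|_\pi^2,
\end{align*}
because the square bracket equals $f(y)^2/4+(3f(y)-4f(x))^2/12$. Hence
$\|f_T\|_\pi\leq e^{-\rho_1\pi(x)T/4}$. By the Markov and Cauchy--Schwarz inequalities,
\[
\Pr\left(t(x)\leq T\pi(x)/2\right)
\leq e^{\rho_1\pi(x)T/6}\,\langle\nu/\pi,f_T\rangle_\pi
\leq\|\nu/\pi\|_\pi\,e^{-\rho_1\pi(x)T/12}.
\]
Finally, $\|\nu/\pi\|_\pi^2=\sum_y\nu^2(y)/\pi(y)\leq\|\nu\|_2^2$.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
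Put $\gamma=\lambda(\xi-1)/(\xi+1)$ and consider the two events
\begin{equation}\label{events}
|\nabla\ell(\beta)|_\infty\leq\gamma,\qquad\qquad \min_{i\in I_0}t_i\geq\zeta T.
\end{equation}
By Lemma~\ref{lem:gradient} with $a=(T\Delta)^{-1/2}$ and the lower bound in \eqref{condL}, the
first fails with probability at most $2ep(\varepsilon/K)^2\leq\varepsilon$. By
Lemma~\ref{lem:time}, the second fails with probability at most
\[
d\,2^{m+1}\|\nu\|_2\,e^{-\zeta\rho_1T/6}=\varepsilon\,e^{B-\zeta\rho_1T/6}\leq\varepsilon,
\]
since \eqref{condT} gives $B<\zeta^2\rho_1T/9\leq\zeta\rho_1T/6$. From now on we assume
\eqref{events}.

Let $h=\hat\beta-\beta$, which we may suppose is nonzero. Put $r=|h|_1$ and $u_i=h^\top z_i$, so
that $|u_i|\leq r$. We bound from both sides the quantity
\[
D=h^\top\left[\nabla\ell(\hat\beta)-\nabla\ell(\beta)\right]
=\frac1T\sum_{i\in I}t_iq_i\,u_i\left(e^{u_i}-1\right).
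\]
The optimality conditions for \eqref{lasso} say that $|\partial_j\ell(\hat\beta)|\leq\lambda$ and
$\hat\beta_j\,\partial_j\ell(\hat\beta)=-\lambda|\hat\beta_j|$ for every $j$. Since
$h_j=\hat\beta_j$ for $j\notin S$,
\begin{equation}\label{upper}
D\leq\lambda|h_S|_1-\lambda|h_{S^c}|_1+\gamma r=2\lambda\left(|h_S|_1-\frac{r}{\xi+1}\right).
\end{equation}
All summands of $D$ are nonnegative, so $0<r\leq(\xi+1)|h_S|_1$. In particular,
$h\in\cone(\xi,S)$.

For real $u$ we have $|e^u-1|\geq1-e^{-|u|}\geq|u|/(1+|u|)$, and so $u(e^u-1)\geq u^2/(1+|u|)$.
Dropping the summands of $D$ outside $I_0$ and using \eqref{events} and \eqref{cif}, we obtain
\begin{equation}\label{lower}
D\geq\frac{\zeta}{1+r}\sum_{i\in I_0}q_iu_i^2
\geq\frac{\zeta F(\xi)\,|h_S|_1\,|h|_\infty}{1+r}.
\end{equation}
Let $v=r/((\xi+1)|h_S|_1)$, so that $1/(\xi+1)\leq v\leq1$. Comparing \eqref{upper} with
\eqref{lower} gives
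\begin{equation}\label{key}
|h|_\infty\leq(1+r)(1-v)\,\frac{2\lambda}{\zeta F(\xi)}.
\end{equation}
Now $|h_S|_1\leq|S|\,|h|_\infty$ and $v(1-v)\leq1/4$, so \eqref{key} and the upper bound in
\eqref{condL} yield
\[
r=(\xi+1)\,v\,|h_S|_1\leq(1+r)\,v(1-v)\,\frac{2\lambda(\xi+1)|S|}{\zeta F(\xi)}\leq\frac{1+r}{e}.
\]
Thus $1+r\leq e/(e-1)$. Inserting this and $1-v\leq\xi/(\xi+1)$ into \eqref{key} proves
\eqref{bound}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
Suppose that \eqref{bound} holds. If $j\notin S$, then $|\hat\beta_j|\leq R\leq\delta$. If
$j\in S$, then $|\hat\beta_j|\geq\beta_{\min}-R>\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weaker}]
We follow the proof of Theorem~\ref{thm:main}. The bound for the second event in \eqref{events}
used only $B\leq\zeta\rho_1T/6$, which is now assumed.

For the first event, take in \eqref{cif} the $j$-th unit vector for some $j\in S$. The
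configurations $x_i$ with $z_{ij}=1$ are distinct, so
\[
\lambda\leq2\zeta F(\xi)\leq\sum_{i\in I_0}\pi(x_i)\,q_i\,z_{ij}\leq\Delta.
\]
Let $a=\sqrt{\log(K/\varepsilon)/(T\Delta)}$. The lower bound on $\lambda$ says that
$\gamma\geq2\Delta a$. As $\gamma\leq\lambda\leq\Delta$, we have $a\leq1/2$. Hence
Lemma~\ref{lem:gradient} applies, and the first event fails with probability at most
$2p\,e^{-T\Delta a^2}=2p\,\varepsilon/K\leq\varepsilon$.

Finally, $Z_w(c)=c$, so for $i\in I_0$ the vector $z_i$ has at most $m$ nonzero entries and
$|u_i|\leq m|h|_\infty$. Therefore \eqref{lower} and \eqref{key} hold with $1+m|h|_\infty$ in place
of $1+r$, and
\[
|h|_\infty\leq\left(1+m|h|_\infty\right)R_0,\qquad\text{where }
R_0=\frac{2\xi\lambda}{(\xi+1)\zeta F(\xi)}.
\]
The upper bound on $\lambda$ gives $mR_0\leq4\xi/(e(\xi+1)^2)\leq1/e$. Hence
$|h|_\infty\leq R_0/(1-1/e)=R$. The proof of Corollary~\ref{cor:support} is unchanged.
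\end{proof}

\end{document}
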